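# Graphoid closure and perfect maps: a representation by undirected graphs and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of reasoning with $k$ conditional independence statements on $n$ variables under the five graphoid properties. Suppose that the statements involve $s$ different sets of variables, and that the variables are partitioned into $r$ classes so that no statement separates two members of a class. We prove that the closure is the union of the separation models of at most $2^{sr}$ undirected graphs. Given the partition, implication and the existence of a perfect directed map can be decided in time $2^{O(sr)}$ times a polynomial. For deterministic algorithms this exponent is optimal up to a constant factor, with no complexity assumption. As a function of $k$, the cost of both problems lies between $2^{\Omega(2^k)}$ and $2^{O(k2^k)}$, and $\log_2 n+O(1)$ statements already make them EXPTIME-complete. Finally, no deterministic algorithm computes the fast closure in output-polynomial time: exponential time is needed even on lists whose fast closure is a single triple.

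**Key words:** Conditional independence, Graphoids, Fast closure, Perfect map, Parameterized complexity.

## 1 Introduction

The conditional independence statements of a strictly positive probability obey the graphoid properties [12]. A list $J$ of statements therefore stands for its closure $\bar J$ under these properties, which can be exponentially larger. Two basic problems are to decide whether a given statement is in $\bar J$ (*implication*) and whether an acyclic directed graph (DAG) represents exactly $\bar J$ (*perfect map*). Verma and Pearl [16] reduced the second problem to a few instances of the first, whose complexity they left open. Special lists are tractable, for instance those in which every statement involves all the variables [7]. Probabilistic implication, which is a different relation, is undecidable [9].

Building on Studený's work on semi-graphoids [15], Baioletti, Busanello and Vantaggi [2, 3] replace $\bar J$ by the set $J_*$ of its maximal statements, the *fast closure*. They show that two statements have a fast closure with at most eleven members. From $J_*$ they construct independence maps [3] and decide whether a perfect map exists [4]. In [3] they ask for better ways to compute $J_*$, which they regard as the first step of any search for a perfect map. This approach is most promising when $J$ is short or when $J_*$ is small. We determine what can be achieved in both situations.

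We first give a representation of $\bar J$ whose number of members does not depend on the number $n$ of variables. Suppose that the $k$ statements of $J$ involve $s$ different sets of variables, and that we are given a partition of the variables into $r$ classes, none containing two variables separated by a statement. Then $\bar J$ is represented by at most $2^{sr}$ undirected graphs, which a simple procedure computes (Theorem 1). One can always take $r\le 2^k$. Both problems are then solved without computing $J_*$.

We next prove that, for deterministic algorithms, the exponent $sr$ is optimal up to a constant factor once $s$ may exceed an absolute constant (Theorems 2 and 3). In terms of $k$, the best possible running time is doubly exponential, and its double logarithm is $k+O(\log k)$. The same construction shows that computing $J_*$ takes exponential time even when $J_*$ is one statement. These bounds are unconditional, whereas lower bounds on output-polynomial time for closure systems usually assume $\mathrm P\ne\mathrm{NP}$ (see e.g. [1]).

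Families of undirected graphs have been used for graphoid inference before [11, 14]. Our contribution here is to identify a bounded family of vertex sets which suffices for an arbitrary list. We also use the description of independence models by elementary statements [10, 13] and the characterization of exponential time by alternating machines [5].

## 2 Graphoids

Let $S$ be a set of $n$ variables. A *triple* $(A,B,C)$ consists of disjoint subsets of $S$, with $A$ and $B$ not empty, and is read "$A$ is independent of $B$ given $C$". We call $A$ and $B$ its *sides* and $A\cup B\cup C$ its *support*. We write $u$ for $\{u\}$, and $X+u$, $X-u$ for adding and removing one element. A set $\mathcal I$ of triples is a *graphoid* if it is closed under the following rules:

- G1: $(A,B,C)$ gives $(B,A,C)$;
- G2: $(A,B\cup B',C)$ gives $(A,B,C)$;
- G3: $(A,B\cup B',C)$ gives $(A,B,C\cup B')$;
- G4: $(A,B,C\cup B')$ and $(A,B',C)$ give $(A,B\cup B',C)$;
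- G5: $(A,B,C\cup B')$ and $(A,B',C\cup B)$ give $(A,B\cup B',C)$.

Throughout, $J$ is a list of $k\ge1$ triples and $\bar J$ is the least graphoid containing it. A triple $(A',B',C')$ is *g-included* in $(A,B,C)$ if $C\subseteq C'\subseteq A\cup B\cup C$ and, after possibly exchanging the sides, $A'\subseteq A$ and $B'\subseteq B$. The *fast closure* $J_*$ is the set of maximal triples of $\bar J$ under g-inclusion, where triples differing only by G1 are identified. A DAG is a *perfect map* of $\bar J$ if its d-separation triples are exactly those of $\bar J$.

It is convenient to work with pairs of variables. For a graphoid $\mathcal I$ and $X\subseteq S$, let $\Gamma_X$ be the set of unordered pairs $uv$ of elements of $X$ such that $(u,v,X\setminus\{u,v\})\in\mathcal I$. We write $A\times B$ for the set of pairs $uv$ with $u\in A$, $v\in B$. The next result restates the description by elementary statements [10, 13] in the form we need.

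**Proposition 1.** *Graphoids correspond bijectively to the families $(\Gamma_X)_{X\subseteq S}$ such that, for distinct $u,v,w\in X$,*

$$uw\in\Gamma_X\ \Longrightarrow\ \big(uv\in\Gamma_X\iff uv\in\Gamma_{X-w}\big).\tag{E}$$

*The graphoid is recovered by*

$$(A,B,C)\in\mathcal I\iff A\times B\subseteq\Gamma_{A\cup B\cup C}.\tag{1}$$

*Moreover, (E) implies that, for $W\subseteq X$ and distinct $u,v\in X\setminus W$,*

$$u\times W\subseteq\Gamma_X\ \Longrightarrow\ \big(uv\in\Gamma_X\iff uv\in\Gamma_{X\setminus W}\big).\tag{2}$$

*Proof.* We obtain (2) from (E) by removing the elements of $W$ one at a time. At each step (E) also preserves the pairs formed by $u$ and the remaining elements of $W$.

In a graphoid, (1) follows from G1 and G3 in one direction, and from G1 and G5 in the other. Let $uw\in\Gamma_X$. Each of the conditions $uv\in\Gamma_X$ and $uv\in\Gamma_{X-w}$ gives the triple $(u,\{v,w\},X\setminus\{u,v,w\})$, by G5 and G4 respectively. This triple gives both conditions back, so (E) holds.

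Conversely, take a family satisfying (E) and define $\mathcal I$ by (1). The rules G1, G3 and G5 do not change the support and are immediate. The rules G2 and G4 follow from (2), applied to each $u\in A$ with $W=B'$ and $W=B$ respectively. □

Thus $\bar J$ corresponds to the least family which satisfies (E) and has $A\times B\subseteq\Gamma_{A\cup B\cup C}$ for all $(A,B,C)\in J$.

We say that $J$ *splits* a pair $uv$ if $u$ and $v$ lie on opposite sides of one of its triples. Rule (E) only copies a pair from one set to another, so $J$ and $\bar J$ split the same pairs (cf. [16, Lemma 5.1]).

Let $H$ be an undirected graph on a set $Y\subseteq S$. We denote by $\mathrm{sep}(H)$ the set of triples $(A,B,C)$ of subsets of $Y$ such that every path from $A$ to $B$ meets $C$. It is a graphoid [12]. Each of its triples can be enlarged to a triple $(A',B',C)$ with support $Y$ and no edge between $A'$ and $B'$. Hence (1) and G2 give the familiar fact

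$$\text{if all non-edges of }H\text{ are in }\Gamma_Y,\text{ then }\mathrm{sep}(H)\subseteq\mathcal I.\tag{3}$$

## 3 Closure through undirected graphs

By Proposition 1, $\bar J$ is described by $2^n$ graphs, one for each subset of $S$. We want to keep only a few of them. The supports of $J$ and their intersections are not enough.

*Example 1.* Let $J=\{(1,2,\emptyset),(\{1,2,3\},4,\emptyset)\}$. Its closure is represented by the DAG $1\to3\leftarrow2$ with the isolated node $4$. The triple $(1,\{2,4\},\emptyset)$ is maximal, and its support is not an intersection of supports of $J$.

The remedy is to take intersections separately in different parts of $S$.

**Definition 1.** *A partition $S_1,\dots,S_r$ of $S$ is* admissible *for $J$ if no class contains a pair split by $J$. Let $X_1,\dots,X_s$ be the distinct supports of the triples of $J$. We denote by $\mathcal X$ the family of the sets*

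$$\bigcup_{j=1}^r\Big(S_j\cap\bigcap_{i\in P_j}X_i\Big),\qquad P_1,\dots,P_r\subseteq\{1,\dots,s\},$$

*where an empty intersection is $S$. For $X\subseteq S$, let $\hat X$ be the least member of $\mathcal X$ containing $X$.*

The family $\mathcal X$ has at most $2^{sr}$ members. It contains $S$ and every $X_i$, and it is closed under intersection, so $\hat X$ is well defined. Note that $\hat X\cap S_j$ depends only on $X\cap S_j$.

An admissible partition with $r\le2^k$ is always at hand: put two variables in the same class when they belong to the first sides of the same triples of $J$.

Algorithm 1 applies rule (2) to the members of $\mathcal X$ only.

**Algorithm 1** Undirected graphs from $J$ and an admissible partition

```
function UG-CLOSURE(J, S_1, ..., S_r)
    list the family 𝒳 and set Δ_Y ← ∅ for each Y ∈ 𝒳
    for each (A, B, C) ∈ J do add A × B to Δ_(A∪B∪C)
    repeat
        for each Y′ ⊂ Y in 𝒳 and each ordered pair of distinct u, v ∈ Y′ do
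            if u × (Y \ Y′) ⊆ Δ_Y and uv ∈ Δ_Y ∪ Δ_Y′ then
                add uv to both Δ_Y and Δ_Y′
    until nothing changes
    return, for each Y ∈ 𝒳, the graph H_Y on Y whose non-edges are Δ_Y
end function
```

**Theorem 1.** *Let $J$ have $s$ distinct supports, and let an admissible partition with $r$ classes be given. A triple with support $X$ belongs to $\bar J$ if and only if it belongs to $\mathrm{sep}(H_{\hat X})$. Moreover,*

$$\bar J=\bigcup_{Y\in\mathcal X}\mathrm{sep}(H_Y),$$

*and Algorithm 1 computes these at most $2^{sr}$ graphs in time $2^{O(sr)}(n+k)^{O(1)}$.*

*Proof.* Each pass of the loop, except the last, adds one of at most $|\mathcal X|n^2$ pairs. This gives the time bound. Let $(\Gamma_X)$ be the family of $\bar J$. By (2) we have $\Delta_Y\subseteq\Gamma_Y$, and so $\mathrm{sep}(H_Y)\subseteq\bar J$ by (3). No pair of any $\Delta_Y$ lies inside a class.

For the converse, let $u,v\in X$ be distinct. Call $U\subseteq\hat X\setminus X$ a *witness for $(u,v)$ at $X$* if

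$$(U+u)\times\big((\hat X\setminus(X\cup U))+v\big)\subseteq\Delta_{\hat X}.$$

The complement of $U$ in $\hat X\setminus X$ is then a witness for $(v,u)$. Let $\Gamma'_X$ be the set of pairs which have a witness at $X$. For $Y\in\mathcal X$ we have $\Gamma'_Y=\Delta_Y$, so this family contains the pairs prescribed by $J$. We show that it satisfies (E).

Let $u,v,w\in X$ be distinct, and let $U_1$ be a witness for $(u,w)$ at $X$. Put $Y=\hat X$ and $Y'=\widehat{X-w}$. The set $Y\setminus Y'$ lies in the class of $w$ and is contained in $(Y\setminus X)+w$. Each element of $U_1+u$ forms a pair of $\Delta_Y$ with $w$, so it is not in the class of $w$. Therefore

$$U_1+u\subseteq Y'\qquad\text{and}\qquad(U_1+u)\times(Y\setminus Y')\subseteq\Delta_Y.$$

Since the algorithm has stopped, it follows that

$$pq\in\Delta_Y\iff pq\in\Delta_{Y'}\qquad\text{for }p\in U_1+u,\ q\in Y'-p.\tag{4}$$

Suppose that $U_2$ is a witness for $(u,v)$ at $X$, and put $U=U_1\cap U_2$. In $\Delta_Y$, each element of $U+u$ is paired with $v$, with $w$ and with every element of $Y\setminus(X\cup U)$. By (4), $U$ is a witness for $(u,v)$ at $X-w$.

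Suppose instead that $U_2$ is a witness for $(u,v)$ at $X-w$, and again put $U=U_1\cap U_2$. In $\Delta_{Y'}$, each element of $U+u$ is paired with $v$ and with every element of $U_1\setminus U_2$. By (4) the same holds in $\Delta_Y$. In $\Delta_Y$ it is also paired with every element of $Y\setminus(X\cup U_1)$, by the choice of $U_1$. Hence $U$ is a witness for $(u,v)$ at $X$.

This proves (E), so $\Gamma_X\subseteq\Gamma'_X$ for all $X$. Now let $(A,B,C)\in\bar J$ have support $X$, and suppose that a path of $H_{\hat X}$ joins $A$ to $B$ avoiding $C$. A shortest such path joins some $u\in A$ to some $v\in B$ and has all its inner vertices in $\hat X\setminus X$. This is impossible, because $(u,v)$ has a witness at $X$. □

The representation can be far smaller than the fast closure.

*Example 2.* Take variables $a_\sigma,b_\sigma$ for $\sigma\in\{0,1\}^\ell$, with $\ell\ge1$. For $1\le h\le\ell$ and $\delta\in\{0,1\}$, let $J$ contain the triple with support $S$ and sides $\{a_\sigma:\sigma_h=\delta\}$ and $\{b_\sigma:\sigma_h\ne\delta\}$. Here $k=2\ell$, $s=1$ and $r=2$. Algorithm 1 returns one graph, made of two cliques joined by the edges $a_\sigma b_\sigma$. The fast closure has $2^{2^\ell}-2$ triples, with sides $\{a_\sigma:\sigma\in T\}$ and $\{b_\sigma:\sigma\notin T\}$ for the nonempty proper subsets $T$ of $\{0,1\}^\ell$.

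## 4 Perfect map and fast closure

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *implication can be decided in time $2^{O(sr)}(n+k)^{O(1)}$;*
2. *within the same bound one can find a perfect map of $\bar J$ or report that none exists;*
3. *$J_*$ can be computed in time $2^{O(sr)}(n+k+|J_*|)^{O(1)}$.*

*In particular, the first two problems can be solved for every list in time $2^{O(k2^k)}n^{O(1)}$. Whether $J_*=\{\theta\}$, for a given triple $\theta$, can be decided in time $2^{O(k)}n^{O(1)}$.*

*Proof.* The first claim is immediate.

For the second we follow [16, Section 5]. In a perfect map, two nodes are adjacent exactly when $J$ does not split them. Let $(A,B,C)\in J$, and let $w$ be a common neighbour of $u\in A$ and $v\in B$. Then $u\to w\leftarrow v$ exactly when $w\notin C$. So $J$ prescribes the skeleton and the v-structures of any perfect map, and these determine the d-separation triples [16].

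If a DAG $G$ with these features exists, one is found in polynomial time [6]. It is a perfect map if and only if two conditions hold. Every triple of $J$ must be a d-separation of $G$. Also, for one topological ordering, $\bar J$ must state that each node is independent of its other predecessors given its parents [12]. The latter condition amounts to at most $n$ implication queries.

For the third claim, Theorem 1 shows that $\Delta_Y=\Gamma_Y$ for $Y\in\mathcal X$, and that each triple of $J_*$ has some $Y\in\mathcal X$ as its support. Its sides then form a maximal pair $(A,B)$ with $A\times B\subseteq\Gamma_Y$. Conversely, the triple defined by such a maximal pair is g-included in some $(A',B',C')\in J_*$. By G2 and maximality, $\{A,B\}=\{A'\cap Y,B'\cap Y\}$. Hence each $Y$ has at most $|J_*|$ maximal pairs, up to exchange.

The sides of these pairs are the nonempty intersections of one or more neighbourhoods of the graph $(Y,\Gamma_Y)$. We list them by repeatedly intersecting the sets already found with a neighbourhood. We then discard the resulting triples which are properly g-included in others.

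The bound in $k$ follows from $s\le k$ and $r\le2^k$. Finally, $J_*=\{\theta\}$ holds exactly when $\theta\in\bar J$ and all triples of $J$ are g-included in $\theta$. The latter condition is easily checked, and it yields an admissible partition with two classes. □

## 5 Cell programs

To prove lower bounds we make a list of triples carry out a computation. This section describes a convenient form of computation.

Let $Z$ be a set of *bits*, divided into $N\ge2$ *cells* $Z_1,\dots,Z_N$ of $c$ bits each. An *assignment* is a subset $x\subseteq Z$.

**Definition 2.** *A* cell program *consists of the following objects.*

- *Tests. A test $t$ is the conjunction of a set $W_t$ of $N-1$* constraints. *The $i$-th constraint is a property of $x\cap(Z_i\cup Z_{i+1})$, given by a truth table. Different tests have disjoint sets of constraints.*
- *Predicates. Each predicate $p$ has a* scope *$\mathrm{sc}(p)\subseteq Z$.*
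- *Rules. A rule $p\leftarrow P$ has a predicate $p$ as its* head. *Its* body *$P$ consists of one test and some predicates other than $p$. Each test occurs in exactly one rule.*

*The sets of assignments at which the predicates are* true *are the least ones such that:*

- *(a) the truth of $p$ at $x$ depends only on $x\cap\mathrm{sc}(p)$;*
- *(b) the head of a rule is true at $x$ whenever all members of its body are.*

**Proposition 2.** *Let $\Lambda$ be a language decidable in time $2^{O(m)}$ on words of length $m$. There is a constant $c\ge2$ with the following property. From a nonempty word $\omega$ and an integer $N\ge c|\omega|$ one can construct, in time polynomial in $N$, a cell program with $N$ cells of $c$ bits, nine rules and eight predicates. Four predicates $g_{ij}$, $i,j\in\{1,2\}$, have scope $Z$. They are true at every assignment if $\omega\in\Lambda$, and at none otherwise.*

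*Proof.* By [5], $\Lambda$ is accepted by an alternating one-tape machine in linear space. We may assume that each non-halting configuration has two successors, possibly equal. For $c$ large, the configurations reachable from the input $\omega$ are words of length $N$ over a fixed alphabet.

Call a configuration of length $N$ *good* if it lies in the least set which contains:

- the accepting configurations;
- each existential configuration with a successor in the set;
- each universal configuration with both successors in the set.

Then $\omega\in\Lambda$ if and only if the initial configuration is good.

Divide each cell into four fields, so that $Z$ consists of four tracks. Fix a map from the contents of a field onto the alphabet. The first three tracks of an assignment then spell words $y^1,y^2,y^3$.

Any property of $(y^1,y^2,y^3)$ recognized by a fixed finite automaton, reading the three words in parallel, gives a test. Its constraints check that the fourth track encodes an accepting run. Such a test implies the property, and whenever the property holds, some content of the fourth track satisfies the test.

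For $j=1,2,3$, let $p_j$ have the $j$-th track as its scope, and let $p_0$ have empty scope. The rules are as follows, with the tests in brackets:

- $p_1\leftarrow$ [$y^1$ is an accepting configuration];
- $p_j\leftarrow$ [$y^j=y^1$], $p_1$, for $j=2,3$;
- $p_1\leftarrow$ [$y^1$ is a universal configuration with successors $y^2,y^3$, or an existential one with the successor $y^2=y^3$], $p_2$, $p_3$;
- $p_0\leftarrow$ [$y^1$ is the initial configuration on $\omega$], $p_1$;
- $g_{ij}\leftarrow$ [true], $p_0$, for $i,j\in\{1,2\}$.

The test for $p_0$ is checked cell by cell. The other tests are recognized by fixed automata.

Interpret $p_j$ as "$y^j$ is a good configuration" for $j=1,2,3$, and interpret $p_0$ and $g_{ij}$ as "$\omega\in\Lambda$". This interpretation satisfies (a) and (b). By induction on the definition of good configurations it is the least one that does, because (a) allows us to choose freely the tracks outside the scope of the head. □

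## 6 Lists that simulate programs

**Theorem 2.** *Let $\Lambda$ be a language decidable in time $2^{O(m)}$. There is an integer $c_0$ with the following property. Let $\omega$ be a nonempty word, and let $\ell\ge0$ and $L\ge1$ be integers with $N=2^\ell L\ge c_0|\omega|$. In time polynomial in $N$ one can construct a set $S=A\cup B$ with $N\le|S|\le c_0N$, the triple $\theta=(A,B,\emptyset)$, a list $J$ and an admissible partition such that:*

1. *$J$ consists of $\ell$ triples with support $S$ and at most $c_0L$ triples g-included in $\theta$, and the partition has at most $2^{\ell+1}$ classes;*
2. *if $\omega\in\Lambda$, then $\theta\in\bar J$ and $\bar J$ has a perfect map; if in addition $\ell=0$, then $J_*=\{\theta\}$;*
3. *if $\omega\notin\Lambda$, then $\theta\notin\bar J$ and $\bar J$ has no perfect map.*

The three claims are proved in the next three subsections.

We describe a support by its complement, the set of *hidden* variables. We write $u\perp_Dv$ for $uv\in\Gamma_{S\setminus D}$, and $[U,W;D]$ for the triple $(U,W,S\setminus(U\cup W\cup D))$. Rule (2) becomes:

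**(R)** If $u\perp_Dy$ for all $y\in P$, then $u\perp_Dv\iff u\perp_{D\cup P}v$ for every $v\notin(D\cup P)+u$.

From G1–G3 we also have:

**(D)** The triple $[U,W;D]$ gives $u\perp_{D\cup D'}v$ for all $u\in U$, $v\in W$ and $D'\subseteq(U\cup W)\setminus\{u,v\}$.

### 6.1 Construction

Take the program of Proposition 2. The hidden bits will play the role of the assignment. For a distinguished variable $a$, the statement $a\perp_xq$ will mean that $q$ is true at $x$.

**Variables.** The *gates* are the predicates, the tests, the constraints, and one *dummy* $d_z$ for each bit $z$. The scope of a test is $Z$, that of a constraint is its two cells, and that of $d_z$ is $\{z\}$. Dummies are false at every assignment. Thus the truth of any gate depends only on its scope. Constraints and dummies are called *local* gates.

Let $V$ consist of the gates, the bits and a variable $a$. We obtain $S$ by adding eight variables $a_i,b_j,e_{ij}$, for $i,j\in\{1,2\}$. The set $B$ consists of the gates together with $b_1,b_2$, and $A=S\setminus B$.

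**Blocks.** Divide the cells into $2^\ell$ *blocks* of $L$ consecutive cells. Label the blocks with the words of $\{0,1\}^\ell$ in the order of a Gray code, so that consecutive labels differ in one digit. Define a set of blocks $\beta(u)$ for each variable $u$:

- for a bit, $\beta(u)$ consists of its block;
- for a local gate, it consists of the one or two blocks met by its scope;
- for any other variable, it consists of all the blocks.

For $1\le h\le\ell$ and $\delta\in\{0,1\}$, let $U_h^\delta$ be the set of variables $u$ such that all blocks in $\beta(u)$ have $h$-th digit $\delta$.

The labels of $\beta(u)$ form a face of the cube. Two faces are disjoint exactly when some digit is constant on both and takes different values on them. Hence

$$uv\in U_h^0\times U_h^1\text{ for some }h\iff\beta(u)\cap\beta(v)=\emptyset.\tag{5}$$

**Batches.** Each block is the first block of $\beta(w)$ for at most $(9+c)L$ local gates $w$. Number these gates within each block. A *batch* consists of the local gates with a given number whose first block has a given parity in the left-to-right order. There are at most $2(9+c)L$ batches, and within a batch the sets $\beta(w)$ are pairwise disjoint.

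For a batch $W$, let $\mathrm{sc}(W)$ be the union of its scopes. These scopes are disjoint and have at most $2c$ bits each. So we can choose at most $4^c$ subsets $\xi\subseteq\mathrm{sc}(W)$, called *patterns*, such that for each $w\in W$ every subset of $\mathrm{sc}(w)$ occurs as $\xi\cap\mathrm{sc}(w)$.

**Triples.** The list $J$ consists of the following triples, omitting any with an empty side.

- **(J1)** $[U_h^0,U_h^1;\emptyset]$, for $1\le h\le\ell$.
- **(J2)** $[Z\setminus\mathrm{sc}(W),\,W;\,\xi]$ and $[a,\,\{w\in W:w\text{ is true at }\xi\};\,\xi]$, for each batch $W$ and each of its patterns $\xi$.
- **(J3)** $[Z,\,p;\,\{d_z:z\in\mathrm{sc}(p)\}]$, for each predicate $p$.
- **(J4)** $[Z+a,\,t;\,W_t]$, for each test $t$.
- **(J5)** $[Z+a,\,p;\,P]$, for each rule $p\leftarrow P$.
- **(J6)** $[e_{ij},g_{ij};a]$, $[e_{ij},b_j;g_{ij}]$ and $[a_i,b_j;e_{ij}]$, for $i,j\in\{1,2\}$.
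- **(J7)** $[A\setminus\{a_1,a_2\},\,B;\,\{a_1,a_2\}]$ and $[A,\,B\setminus\{b_1,b_2\};\,\{b_1,b_2\}]$.

There are $O(L)$ triples in (J2)–(J7). Each has one side in $A$ and the other in $B$, so it is g-included in $\theta$.

Put two variables in the same class when they are both in $A$ or both in $B$, and their sets $\beta$ have the same first block. By (5) this partition is admissible, and it has at most $2^{\ell+1}$ classes. This proves claim 1 of Theorem 2.

### 6.2 Accepted words

**Proposition 3.** *If $\omega\in\Lambda$, then claim 2 of Theorem 2 holds.*

*Proof.* Here $\perp$ refers to $\bar J$. Say that a gate $q$ *ignores* a bit $z$ if $q\perp_xz$ for all $x\subseteq Z-z$. Applying (R) to one bit at a time gives:

**(I)** If $x,x'\subseteq Z-v$ differ only in bits ignored by $q$, then $q\perp_xv\iff q\perp_{x'}v$.

*Step 1: a local gate $w$ ignores every bit outside its scope.* Let $Z'$ be the set of bits in the blocks of $\beta(w)$, and let $F=Z\setminus Z'$. If $F\ne\emptyset$, then (J1), (5) and (1) give $[Z'+w,F;\emptyset]\in\bar J$. By (D), $w$ ignores the bits of $F$.

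Now let $z\in Z'\setminus\mathrm{sc}(w)$ and $x\subseteq Z-z$. Let $W$ be the batch of $w$, and choose a pattern $\xi$ which agrees with $x$ on $\mathrm{sc}(w)$. The other gates of $W$ have their scopes in $F$, so $z\notin\mathrm{sc}(W)$. By (J2) and (D) we have $w\perp_{x'}z$ for $x'=\xi\cup(x\setminus\mathrm{sc}(W))$. The sets $x$ and $x'$ differ only in $F$, so (I) gives $w\perp_xz$.

*Step 2: if a constraint $w$ is true at $x$, then $a\perp_xw$.* Choose a pattern $\xi$ of its batch which agrees with $x$ on $\mathrm{sc}(w)$. Then $a\perp_\xi w$ by (J2), and Step 1 and (I) apply.

*Step 3: if any gate $q$ is true at $x$, then $a\perp_xq$.* Consider a triple $[U,q;P]$ in (J3)–(J5), an element $u\in U$ and a set $x\subseteq Z-u$. By (D) we have $u\perp_{x\cup P}q$. So (R) gives

$$u\perp_xy\text{ for all }y\in P\ \Longrightarrow\ u\perp_xq.\tag{6}$$

Apply (6) to (J3), with $u$ a bit outside $\mathrm{sc}(p)$. By Step 1, $p$ ignores all such bits. By (I), the condition $a\perp_xp$ therefore depends only on $x\cap\mathrm{sc}(p)$.

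Apply (6) to (J4), with $u=a$. By Step 2, $a\perp_xt$ whenever the test $t$ is true at $x$.

Finally apply (6) to (J5), with $u=a$. We find that the sets $\{x:a\perp_xp\}$ satisfy (a) and (b) of Definition 2. So they contain the sets at which the predicates are true.

*Step 4: $\theta\in\bar J$.* Since $\omega\in\Lambda$, Step 3 gives $a\perp_\emptyset g_{ij}$. Rule (R) and the three triples of (J6) give, in turn,

$$e_{ij}\perp_\emptyset g_{ij},\qquad e_{ij}\perp_\emptyset b_j,\qquad a_i\perp_\emptyset b_j.$$

Rule (R), with $P=\{a_1,a_2\}$, and the first triple of (J7) give $b_j\perp_\emptyset u$ for all $u\in A$. Rule (R), with $P=\{b_1,b_2\}$, and the second triple of (J7) then give $u\perp_\emptyset v$ for all $u\in A$, $v\in B$. By (1), $\theta\in\bar J$.

*Step 5: the perfect map.* Let $H$ be the graph on $S$ in which distinct $u,v$ are adjacent when they are both in $A$ or both in $B$, and $\beta(u)\cap\beta(v)\ne\emptyset$. Every triple of $J$ is in $\mathrm{sep}(H)$, so $\bar J\subseteq\mathrm{sep}(H)$. Every non-edge of $H$ is in $\Gamma_S$, by Step 4 and (5). Hence $\bar J=\mathrm{sep}(H)$ by (3).

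The graph $H$ is a disjoint union of two interval graphs, so it is chordal. The separation model of a chordal graph has a perfect directed map [12]. If $\ell=0$, then $H$ consists of the two cliques $A$ and $B$, and $J_*=\{\theta\}$. □

### 6.3 Rejected words

**Proposition 4.** *If $\omega\notin\Lambda$, then claim 3 of Theorem 2 holds.*

*Proof.* We define a graphoid which contains $J$ but not $\theta$. In this proof $\perp$ refers to that graphoid. For distinct $u,v\notin D$, we let $u\perp_Dv$ hold in exactly three kinds of cases.

*First kind.* We have $D\subseteq V$ and $u,v\in V$, and one of the following conditions holds. Here truth is evaluated at $x=D\cap Z$, and $D_z$ is the set of gates in $D$ whose scope contains the bit $z$.

- **(M1)** Each of $u,v$ is a bit or a local gate, and the pair does not consist of a gate and a bit of its scope.
- **(M2)** The pair consists of $a$ and a true local gate.
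- **(M3)** The pair consists of $a$ and a test $t$, and all constraints in $W_t\setminus D$ are true.
- **(M4)** The pair consists of $a$ and a predicate $p$, and either $p$ is true or $D$ contains a false gate.
- **(M5)** The pair consists of a bit $z$ and a test $t$, and $D$ contains every constraint of $t$ whose scope contains $z$.
- **(M6)** The pair consists of a bit $z$ and a predicate $p$, and one of the following holds:
  - (i) $d_z\in D$;
  - (ii) $D_z=\emptyset$ and $z\notin\mathrm{sc}(p)$;
  - (iii) $D_z$ contains no local gate, and the non-local gates in $D$ form the body of a rule with head $p$.

*Second kind.* The set $D$ contains $\{a_1,a_2\}$ or $\{b_1,b_2\}$, and $uv\in A\times B$.

*Third kind.* The statement is one of the twelve in (J6).

This family contains the pairs prescribed by $J$:

- (J1) by (M1);
- (J2) by (M1) and (M2);
- (J3) by (M6), cases (i) and (ii);
- (J4) by (M3) and (M5);
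- (J5) by (M4) and (M6)(iii), since either some member of the body is false or the head is true;
- (J6) and (J7) by the third and second kinds.

It remains to verify (E). Call $y$ a *partner* of $u$ at $D$ if $u\perp_Dy$. We must show that the validity of $u\perp_Dv$ does not change when we add to $D$ a variable $y\notin\{u,v\}$ which is a partner of $u$ or of $v$ at $D$.

We begin with the case where $D\subseteq V$ and $u,v,y\in V$. Only statements of the first kind are involved. Note that $a$ is never a partner of a bit, and that a test or predicate is never a partner of a gate. Pairs covered by (M1) are always valid, and pairs of a type not listed are never valid. Five types remain.

*The pair consists of $a$ and a local gate $w$.* Its validity depends only on the bits in $\mathrm{sc}(w)$. These are partners neither of $a$ nor of $w$.

*The pair consists of $a$ and a test $t$.* Only $y\in W_t$ and $y\in Z$ matter. If $y\in W_t$, then $y$ is a partner of $a$. So it is true, and hiding it does not affect (M3). If $y\in Z$, then $y$ is a partner of $t$. By (M5), no constraint in $W_t\setminus D$ depends on it.

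*The pair consists of $a$ and a predicate $p$.* Suppose first that $y$ is a gate, hence a partner of $a$. If $y$ is true, hiding it does not affect (M4). If $y$ is false, then (M2)–(M4) show that $D$ already contains a false gate, so (M4) holds before and after.

Suppose next that $y$ is a bit, hence a partner of $p$ by (M6). In case (i), $D$ contains a dummy, so (M4) holds at every assignment. In case (ii), neither $p$ nor any gate of $D$ depends on $y$. In case (iii), $D$ contains the body of a rule with head $p$, so again (M4) holds at every assignment.

*The pair consists of a bit $z$ and a test $t$.* Its validity depends only on which constraints of $t$ with $z$ in their scope are hidden. These are partners neither of $z$ nor of $t$.

*The pair consists of a bit $z$ and a predicate $p$.* A local gate with $z$ in its scope is a partner of neither. Other local gates, bits and $a$ do not affect (M6). So let $y$ be a test or a predicate, hence a partner of $z$.

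If $D_z$ contains a local gate, then (ii) and (iii) fail before and after, and (i) is unchanged. This covers the case where $y$ is a test, and the case where $y$ is a partner of $z$ by (i). Two cases are left.

- The predicate $y$ is a partner of $z$ by (ii). Then $D_z$ is empty before and after. So $D+y$ contains no test, (iii) fails both times, and (i) and (ii) are unchanged.
- The predicate $y$ is a partner of $z$ by (iii). Then $D$ contains a test whose only rule has head $y\ne p$. For $p$, both (ii) and (iii) fail before and after, and (i) is unchanged.

We now consider the other statements. We shall use two facts about $g_{ij}$, which is false at every assignment and has scope $Z$:

$$a\perp_\emptyset g_{ij}\text{ does not hold, and }g_{ij}\text{ has no partner in }V\text{ at }\{a\}.\tag{7}$$

By symmetry, assume $u\perp_Dy$.

If this statement is of the second kind, then the valid pairs at both $D$ and $D+y$ are exactly the non-hidden pairs of $A\times B$.

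If it is of the third kind, then (J6) and (7) show that $y$ is the only partner of $u$ at $D$. Moreover $u$ has no partner at $D+y$. Indeed, $D+y$ has two elements and is neither $\{a_1,a_2\}$ nor $\{b_1,b_2\}$, and one of $u,y$ is outside $V$.

If it is of the first kind, only the case $v\notin V$ is left. Then the pair $uv$ can be valid at $D$ or at $D+y$ only if $u=g_{ij}$, $v=e_{ij}$, and one of these two sets is $\{a\}$. Both possibilities contradict (7).

So (E) holds. By Proposition 1 the family is a graphoid containing $\bar J$, and by (7) it does not contain $\theta$.

Finally, (J6) and (J7) together split every pair of $A\times B$. A perfect map of $\bar J$ would therefore have no arc between $A$ and $B$. It would d-separate them given $\emptyset$, contrary to $\theta\notin\bar J$. □

This completes the proof of Theorem 2.

## 7 Lower bounds

In this section algorithms are deterministic multitape Turing machines. "The two problems" are implication and the existence of a perfect map.

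**Theorem 3.** *There are constants $\varepsilon,K>0$ such that the following hold.*

1. *Neither of the two problems can be solved in time $2^{\varepsilon2^k}n^{O(1)}$. Both are EXPTIME-complete even for lists with $k\le\log_2n+K$.*
2. *Every algorithm which computes the fast closure takes more than $2^{\varepsilon(n+k)}$ steps on infinitely many lists with $|J_*|=1$. Deciding whether $J_*=\{\theta\}$ is EXPTIME-complete and cannot be done in time $2^{\varepsilon k}n^{O(1)}$.*
3. *Let $\rho$ be any integer function, computable in time polynomial in $m$, with $2\le\rho(m)\le m$ for $m\ge2$. For each $m$ consider the lists, given with an admissible partition, such that*
$$n+k\le Km,\qquad r\le\rho(m),\qquad s\le Km/\rho(m).$$
*Neither of the two problems can be solved on these lists in $O(2^m)$ steps, whereas Corollary 1 solves both in $2^{O(m)}$ steps.*

*Proof.* By the time hierarchy theorem [8], there is a language $\Lambda$ which is decidable in time $2^{O(m)}$ but not in time $2^mm^{O(1)}$. We apply Theorem 2 to its words of length $m$, with three choices of the parameters.

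For claim 1, take $L=1$ and $\ell=\lceil\log_2(c_0m)\rceil$. Then $n=O(m)$, $k\le\ell+c_0\le\log_2n+c_0$ and $2^k=O(m)$. For small $\varepsilon$, an algorithm with the stated running time would decide $\Lambda$ in time $2^mm^{O(1)}$.

For claim 2, take $\ell=0$ and $L=c_0m$. Then $n+k=O(m)$, and $J_*=\{\theta\}$ exactly when $\omega\in\Lambda$. For small $\varepsilon$ this excludes the stated decision algorithm. Suppose that an algorithm computes the fast closure within $2^{\varepsilon(n+k)}$ steps on all but finitely many lists with $|J_*|=1$. Run it for $2^m$ steps, and accept if it has stopped with output $\{\theta\}$. For small $\varepsilon$ this decides $\Lambda$, apart from finitely many words, in time $2^mm^{O(1)}$, a contradiction.

For claim 3, take $\ell=\lfloor\log_2\rho(m)\rfloor-1$ and $L=\lceil c_0m/2^\ell\rceil$. Then $n+k=O(m)$, $r\le\rho(m)$ and $s\le c_0L+1=O(m/\rho(m))$, with constants independent of $\rho$. An algorithm using $O(2^m)$ steps would again decide $\Lambda$ too quickly.

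By padding, some EXPTIME-complete language is decidable in time $2^{O(m)}$. Applying the first two choices to that language proves the hardness claims. The problems belong to EXPTIME because $\bar J$ can be computed by iterating (E) over the $2^n$ subsets of $S$, after which the proof of Corollary 1 applies. □

## 8 Conclusions

The graphoid closure of a list with $s$ supports and $r$ admissible classes is represented by at most $2^{sr}$ undirected graphs. This gives algorithms for implication and for perfect maps which avoid the fast closure, and their exponent is optimal up to a constant factor. For the question raised in [3], Corollary 1 gives a new way to compute $J_*$, and Theorem 3 shows that no deterministic method can be polynomial in the sizes of $J$ and $J_*$.

As a function of the number of statements alone, a factor $k$ remains between the exponents of the lower bound $2^{\Omega(2^k)}$ and the upper bound $2^{O(k2^k)}$. Our proofs use the intersection property G5, and the corresponding bounds for semi-graphoids are not established here. We also do not know whether the graphoid in Proposition 4 can be replaced by the independence model of a strictly positive probability. If it can, the lower bounds for implication extend to every calculus that contains G1–G5 and is sound for such probabilities.
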